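# Planner Overfitting Is Bounded by Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that optimizes a learned model also optimizes the model's errors. The standard bound on the resulting loss counts the policies the planner may choose. We show that the count can be replaced by a channel capacity $\mathcal C$, which measures how much the choice of policy affects where the agent goes. With $n$ samples per state–action pair, the expected loss is $O\big(\sqrt{\mathcal C/((1-\gamma)^3n)}\big)$. The bound has no additional logarithms, holds for every $n$, and cannot be improved as a function of these parameters. We apply it to shortened horizons, epsilon-greedy policies, and classes of bounded VC dimension. For the last two, we determine the worst-case loss up to constant factors.

## 1 Introduction

In model-based reinforcement learning, the best policy for an estimated model may owe its apparent value to sampling noise. Jiang et al. (2015) showed that a smaller discount factor can limit this *planner overfitting*. Arumugam et al. (2018) extended their analysis to any restricted policy class $\check\Pi$. Their Theorem 1 bounds the loss by the cost of the restriction plus $2\max_{p\in\check\Pi}|V^p_M-V^p_{\hat M}|$. With $H=1/(1-\gamma)$ and rewards in $[0,1]$, their Lemma 1 bounds this second term by

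$$2H^2\sqrt{\frac1{2n}\log\frac{2|S||A||\check\Pi|}{\delta}}.$$

More is now known about unrestricted planning. Zurek and Chen (2026) bound its loss by $37\sqrt{H^3\log(16|S||A|/\delta)/n}$, simultaneously from all start states. Applying their result to each policy of a deterministic class gives a bound of order $\sqrt{H^3\log(|S||\check\Pi|/\delta)/n}$. These bounds say little about what a restriction buys. For example, there are $|A|^{|S|}$ epsilon-greedy policies for every $\epsilon<1$, even when they all behave almost identically.

In this paper, we treat the environment as a channel. Its input is a policy, and its output is the state–action pair visited at a random time. We prove that the expected loss from overfitting is at most $180\sqrt{H^3\mathcal C/n}$. When the class restricts each state separately, $\mathcal C$ is the capacity of this channel. For a union of such classes, the capacities combine by log-sum-exp.

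The theorem recovers the bounds above up to constants, and it can be smaller by an unbounded factor. Capacity can stay bounded as the state space grows, and it tends to zero as the planner loses influence. The exponent of $H$ is already known. Our contributions are the capacity term and the lower bounds that match it.

Section 2 gives definitions and Section 3 proves the general bound. Sections 4, 5 and 6 treat the three regularizers studied by Arumugam et al. Section 7 discusses earlier work, and Section 8 lists what remains open.

## 2 Definitions

Let $M=\langle S,A,R,T,\gamma\rangle$ be a finite MDP with known rewards in $[0,1]$ and start distribution $w$. The model $\hat M$ replaces each $T(s,a)$ by the empirical distribution $\hat T(s,a)$ of $n$ samples. All samples are independent. We write $T(s,a)f$ for the mean of $f$ under $T(s,a)$, and $u$ for uniformly random action selection. Logarithms are natural unless a base is shown.

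Policies are stationary and may be stochastic. The *occupancy* of $p$ in the true MDP is the distribution

$$d^p(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a).$$

The value of $p$ is $V_M^p=H\langle d^p,R\rangle$. By telescoping, every $f:S\to\mathbb R$ satisfies

$$\sum_{s,a}d^p(s,a)\big[f(s)-\gamma T(s,a)f\big]=(1-\gamma)\langle w,f\rangle.\tag{1}$$

The *capacity* of a compact policy class $\Pi$ is

$$\operatorname{cap}(\Pi)=\min_\mu\max_{p\in\Pi}\mathrm{KL}(d^p\|\mu).$$

By the redundancy–capacity theorem (Kemperman, 1974), this is the Shannon capacity of the channel $p\mapsto d^p$, and the minimizer lies in the convex hull of the occupancies.

Two elementary bounds will be useful. Taking $\mu(x)\propto\max_p d^p(x)$ gives

$$\operatorname{cap}(\Pi)\le\log\sum_{x\in S\times A}\max_{p\in\Pi}d^p(x)\le\log(|S||A|).\tag{2}$$

Next, suppose $\mathrm{KL}(p(\cdot|s)\|u)\le\kappa$ for all $p\in\Pi$ and all $s$. By the chain rule, the laws of $(s_t,a_t)$ under $p$ and $u$ have divergence at most $(t+1)\kappa$. Taking $\mu=d^u$ and using convexity gives

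$$\operatorname{cap}(\Pi)\le H\kappa.\tag{3}$$

A *product class* has the form $\prod_s\Delta_s$, where each $\Delta_s$ is a nonempty compact set of action distributions. We consider a class with a fixed cover $\check\Pi=\Pi_1\cup\dots\cup\Pi_K$ by product classes, and we set

$$\mathcal C=\log\sum_{k=1}^K e^{\operatorname{cap}(\Pi_k)}.$$

A product class covers itself, with $\mathcal C=\operatorname{cap}(\check\Pi)$. Every finite class is covered by its singletons, with $\mathcal C=\log|\check\Pi|$.

For each $k$, the *planner* solves

$$\hat v_k(s)=\max_{p\in\Pi_k}\sum_a p(a|s)\big[R(s,a)+\gamma\hat T(s,a)\hat v_k\big].\tag{4}$$

It chooses $\hat k$ to maximize $\langle w,\hat v_k\rangle$ and returns any $\hat\rho\in\Pi_{\hat k}$ that attains (4) at every state. Thus $\hat\rho$ maximizes $V^p_{\hat M}$ over $\check\Pi$. If $w$ has full support, or if the pieces are singletons, every maximizer has this form. Otherwise the convention breaks ties at states that are unreachable in the model, as value iteration does.

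Let $\pi$ be optimal for $M$, and let $\rho$ be optimal for $M$ within $\check\Pi$. The *overfitting loss* is $\mathcal L=V_M^\rho-V_M^{\hat\rho}$. A *learner* for $\check\Pi$ is any rule, possibly randomized, that maps the samples and the known quantities to a policy in $\check\Pi$.

## 3 General Bounds

**Theorem 1.** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$V_M^\pi-V_M^{\hat\rho}\le\big(V_M^\pi-V_M^\rho\big)+92\sqrt{\frac{H^3\min\{1,\mathcal C\}\big(\mathcal C+\log(6/\delta)\big)}{n}}.$$

*Moreover,*

$$\mathbb E\mathcal L\le\min\Big\{H,\ H\sqrt{2\mathcal C},\ 180\sqrt{H^3\mathcal C/n}\Big\}.$$

The proof writes the loss as a difference of two occupancies applied to one error vector. We control each coordinate of that vector and then change measure to a single reference distribution.

### 3.1 The Error Vector

On triples $(k,s,a)$, define

$$\xi(k,s,a)=\gamma\big(\hat T(s,a)-T(s,a)\big)\hat v_k,\qquad \nu(k,s,a)=\operatorname{Var}_{T(s,a)}(\gamma\hat v_k).$$

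For $p\in\Pi_k$, let $P_{k,p}$ be the distribution on triples with first coordinate $k$ and $(s,a)\sim d^p$. Let $\mathcal P$ be the convex hull of these distributions. Fix $j$ with $\rho\in\Pi_j$.

**Lemma 1.** *For every data set, $\mathcal L\le H\langle P_{\hat k,\hat\rho}-P_{j,\rho},\xi\rangle$. Also, every $P\in\mathcal P$ satisfies $\langle P,\nu\rangle\le2H(1+\langle P,|\xi|\rangle)$.*

*Proof.* For $p\in\Pi_k$, equation (4) gives

$$\hat v_k(s)\ge\sum_a p(a|s)\big[R(s,a)+\gamma T(s,a)\hat v_k+\xi(k,s,a)\big],\tag{5}$$

with equality for $(\hat k,\hat\rho)$. Averaging over the states of $d^p$ and using (1) yields

$$V_M^\rho+H\langle P_{j,\rho},\xi\rangle\le\langle w,\hat v_j\rangle\le\langle w,\hat v_{\hat k}\rangle=V_M^{\hat\rho}+H\langle P_{\hat k,\hat\rho},\xi\rangle.$$

This proves the first claim.

By linearity, it suffices to prove the second for $P=P_{k,p}$. Put $f=H-\hat v_k$ and $g(s)=\gamma\sum_a p(a|s)T(s,a)f$. Both take values in $[0,H]$, and (5) implies

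$$f(s)-g(s)\le1+\sum_a p(a|s)|\xi(k,s,a)|.$$

Apply (1) to $f^2$ and Jensen's inequality over actions to obtain

$$\langle P,\nu\rangle\le\sum_{s,a}d^p(s,a)\big[f(s)^2-g(s)^2\big]\le2H(1+\langle P,|\xi|\rangle).\qquad\square$$

The vector $\hat v_k$ depends on the samples in $\hat T(s,a)$, so Bernstein's inequality does not apply directly to $\xi$. The next lemma adapts the residual bracketing method of Zurek and Chen (2026) to product classes, in the conditional form we need.

**Lemma 2.** *Fix $k$ and a pair $x$, and write $\xi,\nu$ for their values at $(k,x)$. Let $\mathcal F$ be generated by the samples at all other pairs. There is an $\mathcal F$-measurable $\sigma\ge0$ such that $\sigma^2\le2\nu+2H|\xi|$ and, for all $t>0$,*

$$\Pr(|\xi|\ge t\mid\mathcal F)\le2\exp\Big(-\frac{nt^2}{4\sigma^2+5Ht}\Big).$$

*Proof.* For $q\in[0,H]$, let $v_q$ solve (4) with the bracketed term at $x$ replaced by $q$. The modified operator is a monotone contraction on $[0,H]^S$, and $v_q$ is $\mathcal F$-measurable. For $q'\ge q$, the vectors $v_q$ and $v_q+(q'-q)$ are respectively a subsolution and a supersolution of the equation for $q'$. Hence

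$$0\le v_{q'}-v_q\le q'-q.\tag{6}$$

Define $\phi(q)=q-R(x)-\gamma T(x)v_q$, and define $\hat\phi$ in the same way using $\hat T(x)$. By (6), both are continuous and strictly increasing. Both are nonpositive at $0$ and nonnegative at $H$. Call their zeros $q_0$ and $\hat q$. Then $v_{\hat q}$ solves (4), so $v_{\hat q}=\hat v_k$ and $\xi=\phi(\hat q)$.

Let $\sigma(q)$ be the standard deviation of $\gamma v_q$ under $T(x)$, and put $\sigma=\sigma(q_0)$. By (6), the function $(q-q_0)-\gamma(v_q-v_{q_0})$ has constant sign and absolute value at most $H$. Its mean under $T(x)$ is $\phi(q)$, so its variance is at most $H|\phi(q)|$. Therefore

$$|\sigma(q)-\sigma|\le\sqrt{H|\phi(q)|}.\tag{7}$$

Taking $q=\hat q$ proves the bound on $\sigma^2$.

If $t>\phi(H)$, then $\xi\ge t$ is impossible. Otherwise let $q_t=\phi^{-1}(t)$, which is $\mathcal F$-measurable. Then

$$\xi\ge t\iff\hat q\ge q_t\iff\hat\phi(q_t)\le0\iff\gamma(\hat T(x)-T(x))v_{q_t}\ge t.$$

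By (7), $\sigma(q_t)^2\le2\sigma^2+2Ht$. Bernstein's inequality bounds the conditional probability of the last event by $\exp\big(-nt^2/(4\sigma^2+4Ht+2Ht/3)\big)$. The lower tail follows in the same way from $\phi^{-1}(-t)$. $\square$

### 3.2 Changing Measure

The usual entropy inequality would give a bound involving $\mathcal C+1$. The following inequality lets the bound vanish with $\mathcal C$.

**Lemma 3.** *Let $\psi(r)=r\log r-r+1$. For $r\ge0$ and $z\in\mathbb R$, we have $(\sqrt r-1)^2\le\psi(r)$ and*

$$(r-1)^2z_+\le\psi(r)\big(4r+11e^{z/2}\big).$$

*Proof.* The first claim follows from $r\log r\ge2r-2\sqrt r$. For the second, assume $z>0$. If $r\le e^{1+z/4}$, then $z\le(4/e)e^{z/4}$ gives

$$(r-1)^2z\le\psi(r)(\sqrt r+1)^2z\le\psi(r)\,(\sqrt e+1)^2\tfrac4e\,e^{z/2}\le11\psi(r)e^{z/2}.$$

Otherwise $z<4(\log r-1)$, and $(r-1)^2z\le4r^2(\log r-1)\le4r\psi(r)$. $\square$

*Proof of Theorem 1.* Let $\mu_k$ attain $\operatorname{cap}(\Pi_k)$, and set $\mu(k,x)=e^{\operatorname{cap}(\Pi_k)-\mathcal C}\mu_k(x)$. This distribution belongs to $\mathcal P$ and does not depend on the data. Each $P_{k,p}$ has divergence at most $\mathcal C$ from it, so by convexity

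$$\mathrm{KL}(P\|\mu)\le\mathcal C\quad\text{for all }P\in\mathcal P.\tag{8}$$

The loss is at most $H$ times the total variation distance between $P_{j,\rho}$ and $P_{\hat k,\hat\rho}$. Pinsker's inequality therefore gives

$$\mathcal L\le H\min\{1,\sqrt{2\mathcal C}\}.\tag{9}$$

Write $\ell=\log(6/\delta)$, $\Lambda=\mathcal C+\ell$ and $m=\min\{1,\mathcal C\}$. If $n<1682H\Lambda$, then (9) gives $\mathcal L\le58\sqrt{H^3m\Lambda/n}$. Assume from now on that $n\ge1682H\Lambda$.

*Step 1: normalize the errors.* At each triple, set $W=4\sigma^2+5H|\xi|$ and $Z=n\xi^2/W$, with $Z=0$ when $\xi=0$. Then $|\xi|=\sqrt{WZ/n}$, and Lemma 2 gives $\Pr(Z\ge z\mid\mathcal F)\le2e^{-z}$. Integrating this tail,

$$\mathbb E[Z\mid\mathcal F]\le2,\qquad\mathbb E[e^{Z/2}\mid\mathcal F]\le3,\qquad\mathbb E[Ze^{Z/2}\mid\mathcal F]\le8.\tag{10}$$

Since $5H|\xi|\le W/2+25H^2Z/(2n)$, we have

$$W\le8\sigma^2+25H^2Z/n.\tag{11}$$

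Lemma 2 also gives $W\le8\nu+13H|\xi|$. By Lemma 1 and Cauchy–Schwarz, every $P\in\mathcal P$ satisfies $\langle P,W\rangle\le16H+29H\sqrt{\langle P,W\rangle\langle P,Z\rangle/n}$. Hence

$$\langle P,W\rangle\le32H+841H^2\langle P,Z\rangle/n.\tag{12}$$

*Step 2: control two averages under $\mu$.* By (10) and (12), $4\,\mathbb E\langle\mu,\sigma^2\rangle\le\mathbb E\langle\mu,W\rangle\le33H$. Now use (10) and (11), conditioning at each triple on its own $\mathcal F$:

$$\mathbb E\langle\mu,We^{Z/2}\rangle\le24\,\mathbb E\langle\mu,\sigma^2\rangle+200H^2/n\le199H.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\langle\mu,e^{Z/2}\rangle\le e^\ell\quad\text{and}\quad\langle\mu,We^{Z/2}\rangle\le67He^\ell.\tag{13}$$

Work on this event. The entropy inequality $\langle P,f\rangle\le\mathrm{KL}(P\|\mu)+\log\langle\mu,e^f\rangle$ gives $\langle P,Z\rangle\le2\Lambda$. By (12), $\langle P,W\rangle\le33H$ simultaneously for all $P\in\mathcal P$.

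*Step 3: compare $P$ with $\mu$.* Let $r=P/\mu$ on the support of $\mu$, which contains that of $P$. By (8), $\langle\mu,\psi(r)\rangle\le\mathcal C$. The first claim of Lemma 3 gives $\sum(P-\mu)^2/(P+\mu)\le2\mathcal C$, and this sum is also at most $2$.

Split $\sqrt n|\xi|\le\sqrt{2\ell W}+\sqrt{W(Z-2\ell)_+}$. For the first part, Cauchy–Schwarz gives

$$\big\langle|P-\mu|,\sqrt{2\ell W}\big\rangle\le\sqrt{2\ell\cdot2m\cdot\langle P+\mu,W\rangle}\le\sqrt{264Hm\ell}.$$

For the second, Lemma 3, Cauchy–Schwarz and (13) give

$$\big\langle|P-\mu|,\sqrt{W(Z-2\ell)_+}\big\rangle\le\sqrt{\mathcal C\big(4\langle P,W\rangle+11e^{-\ell}\langle\mu,We^{Z/2}\rangle\big)}\le\sqrt{869H\mathcal C}.$$

Both $m\ell$ and $\mathcal C$ are at most $m\Lambda$. Thus $|\langle P-\mu,\xi\rangle|\le46\sqrt{Hm\Lambda/n}$ for all $P\in\mathcal P$. Applying this to the two distributions in Lemma 1 proves the first claim.

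Integrating the resulting tail bound gives

$$\mathbb E\mathcal L^2\le92^2H^3m(\mathcal C+1+\log6)/n\le180^2H^3\mathcal C/n.$$

Together with (9), this proves the second claim. $\square$

For any finite class, Theorem 1 gives $\mathcal L\le92\sqrt{H^3\log(6|\check\Pi|/\delta)/n}$, with no dependence on $|S|$ or $|A|$. For the unrestricted class, (2) and a union bound over start states recover the rate of Zurek and Chen.

## 4 Decreased Discounting

Suppose the planner searches all policies using a discount $\check\gamma\le\gamma$. Write $\check H=1/(1-\check\gamma)$.

**Corollary 1.** *Evaluated at the original discount $\gamma$,*

$$\mathbb E\big[V_M^\pi-V_M^{\hat\rho}\big]\le(H-\check H)+180\sqrt{\frac{\check H^3\min\{\check H\log|A|,\ \log(|S||A|)\}}{n}}.$$

*Proof.* Raising the discount from $\check\gamma$ to $\gamma$ increases every policy's value by an amount in $[0,H-\check H]$. Apply Theorem 1 at discount $\check\gamma$. Bound the capacity by (2), and by (3) with $\kappa=\log|A|$. $\square$

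The first term is that of Jiang et al. (2015). The second needs no count of possibly optimal policies, and it stays bounded as $|S|\to\infty$.

## 5 Increased Exploration

Let $\eta=1-\epsilon$. The epsilon-greedy class $\Pi_\epsilon$ is the product class whose choices at each state are $(1-\eta)u+\eta\mathbf 1_a$ for $a\in A$, where $\mathbf 1_a$ is the point mass at $a$. Assume $|A|\ge2$, and define

$$I_\epsilon=\min\big\{\eta^2H,\ \log(1+\eta^2|S|^2)\big\}.$$

Section 5.1 bounds the capacity in terms of $I_\epsilon$. Section 5.2 shows that the resulting guarantee is tight.

### 5.1 Capacity of Epsilon-Greedy Policies

**Lemma 4.** *In every MDP,*

$$\operatorname{cap}(\Pi_\epsilon)\le\min\big\{|A|\eta^2H,\ \log(1+2|A|^3\eta^2|S|^2)\big\}\le2|A|^3I_\epsilon.$$

*Proof.* Each choice has $\chi^2$ divergence $\eta^2(|A|-1)$ from $u$, so (3) gives the first term of the minimum.

For the second, put $\beta=\eta|A|/(1-\eta+\eta|A|)\le\eta|A|$. Fix a policy at all states except $s$, and let $d^{[q]}$ be its occupancy when it uses the action distribution $q$ at $s$. Cutting trajectories at visits to $s$ gives

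$$d^{[q]}=d_0+h\,\frac{\sum_aq_ae_a}{\sum_aq_az_a}.$$

Here $d_0$ is the occupancy before the first visit, and $h$ is the expected discount at that visit. The vector $e_a$ is the occupancy of one excursion starting from $(s,a)$. Its total mass is $z_a=1-\mathbb E\gamma^{\text{return time}}>0$. None of these depends on $q$.

For $q=(1-\eta)u+\eta\mathbf 1_a$, this formula has two consequences.

(a) Since $(1-\eta)u\le q\le(1-\eta+\eta|A|)u$, each of $d^{[q]}$ and $d^{[u]}$ is at least $1-\beta$ times the other.

(b) We have $d^{[q]}=(1-\theta)d^{[u]}+\theta d^{[\mathbf 1_a]}$, where $\theta=\eta z_a/((1-\eta)\bar z+\eta z_a)$ and $\bar z$ is the average of the $z_a$. Since $z_a\le|A|\bar z$, we have $\theta\le\beta$.

Suppose $\beta|S|\le1/2$. Applying (a) one state at a time gives $|d^p-d^u|\le2\beta|S|\,d^u$ for every $p\in\Pi_\epsilon$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the capacity is at most $\log(1+4\beta^2|S|^2)$.

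Now suppose $\beta|S|>1/2$. Call a state *frozen* if it must use $u$, and *free* if it may use any distribution. Fix a pair $x$, and consider the largest achievable $d^p(x)$ when each state is frozen, free, or epsilon-greedy. Take an epsilon-greedy state $s$. Freeing it gives at least as large a maximum as freezing it. By (b), the current maximum is therefore at most $1-\beta$ times the maximum with $s$ frozen, plus $\beta$ times the maximum with $s$ free.

Repeating this at every state gives

$$\max_{p\in\Pi_\epsilon}d^p(x)\le\mathbb E_BF_B(x).$$

Here $B$ contains each state independently with probability $\beta$, and $F_B(x)$ is the maximum when $B$ is free and its complement is frozen.

For fixed $B$, cut trajectories at visits to $B$. Every occupancy then has the form $d_B+\sum_{y\in B\times A}c_y\bar e_y$. The initial part $d_B$ and the normalized excursion distributions $\bar e_y$ do not depend on the policy, and $0\le c_y\le1$. Thus $\sum_xF_B(x)\le1+|A||B|$. By (2),

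$$\operatorname{cap}(\Pi_\epsilon)\le\log(1+|A|\beta|S|)\le\log(1+2|A|\beta^2|S|^2).$$

Both cases give the stated bound. The final inequality uses $\log(1+cz)\le c\log(1+z)$ for $c\ge1$. $\square$

### 5.2 Matching Bounds

**Theorem 2.** *For all $|S|\ge4$, $|A|\ge2$, $\gamma\ge1/2$, $\epsilon\in[0,1]$ and $n\ge1$,*

$$\inf_{\text{learners for }\Pi_\epsilon}\ \sup_{M,w}\ \mathbb E\mathcal L\ \asymp\ H\min\Big\{1,\ \sqrt{I_\epsilon},\ \sqrt{HI_\epsilon/n}\Big\}.$$

*The implied constants depend only on $|A|$. The planner attains the upper bound.*

*Proof.* The upper bound follows from Theorem 1 and Lemma 4. For the lower bound, assume $\eta>0$. We use two constructions built from the same parts, and any unused states are unreachable.

*Parts.* A *leaf* pays reward $1$. Under every action it either stays in place or moves to a common absorbing state with reward $0$. The exit probability is $1/H$ at a *poor* leaf and $(1-\alpha)/H$ at a *good* leaf, where $0<\alpha\le1$. Their values differ by

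$$G=\frac{H}{1+\gamma-\gamma\alpha}-\frac{H}{1+\gamma}\ge\frac{H\alpha}{5}.$$

Since $\mathrm{KL}\le\chi^2$, the data at a good leaf have divergence at most $\Gamma=2n|A|\alpha^2/H$ from the data at a poor leaf.

A *corridor state* has two neighbors. Two actions move to these neighbors, one to each, and any other action chooses between them uniformly. An epsilon-greedy policy can move in a chosen direction with probability $(1+\eta)/2$.

Every state before the leaves pays $b/H$, for a baseline $b\in[0,H]$. Let $\tau$ be the time of arrival at a leaf, and put $h_j(p)=\mathbb E[\gamma^\tau\mathbf 1\{s_\tau=j\}]$. If leaf $j$ has value $v_j$, then

$$V_M^p=b+\sum_jh_j(p)(v_j-b).\tag{14}$$

*Small $I_\epsilon$.* Take a corridor $\{-L,\dots,L\}$ with leaves at its ends and start state $0$, where

$$L=\min\{\lfloor\sqrt H\rfloor,\ \lfloor|S|/2\rfloor-1\}\ge\tfrac15\min\{\sqrt H,|S|\}.$$

There are two instances, according to which end is good and which is poor. Let $b$ be the average of the two leaf values. By (14), values are $b\pm\frac G2(h_L-h_{-L})$. By symmetry, $h_L-h_{-L}$ has maximum $h^*$ and minimum $-h^*$ over $\Pi_\epsilon$, for some $h^*$.

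Consider the policy that always favors the right, and put $r=(1-\eta)/(1+\eta)\le e^{-2\eta}$. Reflecting a path that ends at $L$ multiplies its probability by $r^L$. Wald's identity gives

$$\eta\,\mathbb E\tau=L\frac{1-r^L}{1+r^L}\le2\eta L^2.$$

So $\mathbb E\gamma^\tau\ge\gamma^{2H}\ge1/16$ by Jensen's inequality. Reflection also preserves $\tau$, and therefore

$$h^*\ge\mathbb E\gamma^\tau\,\frac{1-r^L}{1+r^L}\ge\frac{\tanh(\eta L)}{16}\ge\frac{\tanh(\sqrt{I_\epsilon}/5)}{16}.$$

Choose $\alpha=\min\{1,\sqrt{H/(16n|A|)}\}$. Compare each instance with the one in which both leaves are poor. Pinsker's inequality shows that our two data distributions are within total variation $1/2$. The expected losses of any learner on the two instances then sum to at least $Gh^*/2$. This proves the lower bound when $I_\epsilon\le96000$.

*Large $I_\epsilon$.* Otherwise put $k=\lfloor I_\epsilon/3000\rfloor\ge32$. Start at the root of a complete binary tree of depth $k$. Replace each edge by a corridor of $L_1=1+\lceil2/\eta\rceil\le4/\eta$ edges, except that corridors ending at leaves have $L_2=6kL_1$ edges. At a branching node, every action moves to a uniformly random neighbor. The number of states is at most $48k2^k/\eta$. This is at most $|S|$, because $\eta^2|S|^2\ge e^{3000k}-1$.

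Fix a leaf $j$, and consider the policy that favors the direction of $j$ in every corridor. We claim that $h_j\ge1/8$.

Give the $i$th edge of each corridor, counted from the end nearer $j$, length $\min\{3,(1+\eta)^{i-1}\}$. First edges have length $1$ and last edges have length $3$. Let $\Psi$ be the resulting distance to $j$. At a corridor state whose edge toward $j$ has length $c$, the drift of $\Psi$ is at most

$$-\tfrac{1+\eta}2c+\tfrac{1-\eta}2(1+\eta)c\le-\eta/2.$$

At a branching node, one move lowers $\Psi$ by $3$ and at most two moves raise it by $1$. The drift there is at most $-1/3$.

Let $\lambda\in[L_2,3L_2]$ be the weighted length of a leaf corridor. Then $\Psi(\text{root})\le3kL_1+\lambda\le3\lambda/2$, while $\Psi\ge2\lambda$ at every leaf other than $j$. Optional stopping gives

$$\mathbb E\Psi(s_\tau)+\tfrac\eta3\mathbb E\tau\le3\lambda/2.$$

Hence $\Pr(s_\tau=j)\ge1/4$ and $\mathbb E\tau\le324k/\eta^2\le H/8$. Since $1-\gamma^\tau\le\tau/H$, the claim follows.

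Now choose one good leaf uniformly at random, make the others poor, and let $b$ be the poor value. Take $\alpha=\min\{1,\sqrt{Hk/(100n|A|)}\}$, so that $\Gamma\le k/50$. Comparison with the all-poor instance bounds the mutual information between the good leaf and the data by $\Gamma$.

Since $\sum_jh_j\le1$, a learner's output $\hat\rho$ defines a test that guesses $j$ with probability at least $h_j(\hat\rho)$. By Fano's inequality, this test succeeds with probability at most $(\Gamma+\log2)/(k\log2)\le1/16$. By (14), the average loss is at least $G(1/8-1/16)\ge H\alpha/80$, as required. $\square$

Arumugam et al. asked whether epsilon-greedy planning works by shortening the effective horizon. In the worst case it does not, because the factor $H^{3/2}$ survives for every fixed $\epsilon<1$. What randomization reduces is the capacity term.

## 6 Decreased Policy Complexity

A compact representation usually ties together decisions at different states, so the resulting class is not a product. We consider two actions and deterministic policies, and we measure complexity by VC dimension.

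**Theorem 3.** *Let $|A|=2$, $\gamma\ge1/2$, $D\ge1$ and $|S|\ge8D$. Put $J=D\min\{H,\log(|S|/D)\}$. For every class of VC dimension at most $D$, the planner satisfies*

$$\mathbb E\mathcal L=O\big(H\min\{1,\sqrt{HJ/n}\}\big).$$

*For some such class, every learner has expected loss of at least this order on some MDP. All constants are universal.*

*Proof of the upper bound.* Sauer's lemma gives $|\check\Pi|\le(e|S|/D)^D$, so Theorem 1 supplies the logarithmic term of the minimum. It remains to prove $\mathbb E\mathcal L=O(H^2\sqrt{D/n})$. We use the trajectory trees of Kearns et al. (1999), connected to the empirical model as in Kalyanakrishnan et al. (2025).

Let $X_i:S\times A\to S$ list the $i$th sample at every pair. A *scenario* of length $t\ge1$ consists of a start state and $t$ such tables. It determines the time-$t$ reward of any policy from that policy's actions at no more than $2^{t+1}$ states. On $N\ge D$ scenarios, the class therefore produces at most $(eN2^{t+1}/D)^D$ reward vectors. So these reward functions have pseudo-dimension $O(Dt)$.

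The expected time-$t$ reward in $\hat M$ averages over $s_0\sim w$ and over all sequences of $t$ table indices. Suppose $t^2\le n$. Restricting to distinct indices changes the average by at most $t^2/n$. The restricted average can be written as follows: permute the tables at random, form $\lfloor n/t\rfloor$ disjoint scenarios with independent start states, take their mean, and average over this extra randomness. For each permutation, the scenarios are independent draws from the true MDP.

For $[0,1]$-valued functions of pseudo-dimension $D'$, the expected uniform deviation on $N$ independent draws is $O(\sqrt{D'/N})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By Jensen's inequality, the expected uniform error in the time-$t$ reward is thus $O(t\sqrt{D/n})$. The same bound is trivial when $t^2>n$, and the error at $t=0$ is zero. The claim follows from $\sum_tt\gamma^t\le H^2$ and $\mathcal L\le2\max_p|V_M^p-V_{\hat M}^p|$.

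*Proof of the lower bound.* Put $k=\lfloor\min\{H,\log_8(|S|/D)\}\rfloor$ and $N=Dk$, so that $N\asymp J$. Name the actions $\pm1$. Build $2N$ binary trees of depth $k$, indexed by $(b,i,\omega)\in[D]\times[k]\times\{\pm1\}$, in which each action moves to the corresponding child. In tree $(b,i,\omega)$, the leaf $z\in\{\pm1\}^k$ is absorbing and pays $\mathbf 1\{z_i=\omega\}$. All other rewards are zero.

Add a start state, which brings the total to at most $D8^k\le|S|$ states. Instances are indexed by $\theta\in\{\pm1\}^{D\times k}$. Under either action, the start state moves to root $(b,i,\omega)$ with probability $(1+\alpha\omega\theta_{bi})/(2NH)$, and otherwise stays in place.

For $\zeta\in\{\pm1\}^{D\times k}$, let $p_\zeta$ follow the path $\zeta_b$ in every tree of block $b$ and take action $+1$ everywhere else. These policies form our class. If some policy takes action $-1$ at two states of one block, then taking $-1$ at the deeper state (either one, if the depths agree) forces $-1$ at the other. No pair within a block is shattered, so the VC dimension is at most $D$.

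The expected discount on leaving the start state is $\gamma/(1+\gamma)$. Hence

$$V_M^{p_\zeta}=\frac{\gamma^{k+1}H}{1+\gamma}\sum_{b,i}\frac{1+\alpha\zeta_{bi}\theta_{bi}}{2N}.$$

Since $\gamma^k\ge1/4$, each coordinate with $\zeta_{bi}\ne\theta_{bi}$ costs at least $H\alpha/(12N)$.

Take $\alpha=\min\{1/2,\sqrt{NH/(32n)}\}$. Flipping one coordinate of $\theta$ changes the law of a start-state sample by $\chi^2$ divergence at most $8\alpha^2/(NH)$. There are $2n$ such samples, so the two data distributions are within total variation $1/2$. For uniform $\theta$, any learner therefore errs on each coordinate with probability at least $1/4$. Its average loss is at least $H\alpha/48$. $\square$

The case $|S|=8D$, where $k=1$, has three further consequences for Theorem 1.

First, its expectation bound is tight up to constants for every value of $\mathcal C$, every $n$, and every $\gamma\ge1/2$. This construction handles $\mathcal C=D\log2$. Theorem 2 with $|S|=4$ and $|A|=2$ handles smaller values, since there $I_\epsilon\asymp\eta^2$.

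Second, the cover cannot be replaced by the capacity of $\check\Pi$ alone. In these MDPs every policy satisfies $d^p\le4d^u$, so even the unrestricted class has capacity at most $\log4$. The unrestricted planner loses $O(\sqrt{H^3/n})$. For $n\ge H|S|$, however, the restricted planner loses $\Omega(\sqrt{H^3|S|/n})$ on some instance. Shrinking a class can increase overfitting.

Third, no sharper simulation lemma could derive Theorem 1 from the decomposition of Arumugam et al. For the unrestricted class, their term $2\max_p|V_M^p-V_{\hat M}^p|$ is at least the loss of the restricted planner just described. In expectation it exceeds our bound by a factor of order $\sqrt{|S|}$.

## 7 Related Work

### 7.1 Planning in Estimated Models

Azar et al. (2013) used a total-variance argument to obtain the $H^{3/2}$ rate. The second part of Lemma 1 is a version of that argument, and the leaves in Theorem 2 come from their lower bound. Agarwal et al. (2020) decoupled the empirical value function from one transition row using a one-parameter family of MDPs. Li et al. (2020) reached all sample sizes using perturbed rewards.

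The closest result is that of Zurek and Chen (2026), whose monotone-residual idea underlies Lemma 2. Their factor $\log(|S||A|)$ is necessary when all start states must be served at once. We use the fixed start distribution of Arumugam et al., for which Theorem 2 at $\epsilon=0$ gives the factor $\min\{H,\log|S|\}$ when $|A|$ is fixed.

### 7.2 Regularizing Policies

Shani et al. (2019) study optimal epsilon-greedy policies. Rathnam et al. (2021) compare planning over them with discount regularization and Bayesian priors. Liu (2026) determines, up to logarithms, the sample complexity of KL-regularized planning, where the penalty changes the objective. Here the objective stays fixed and the class changes.

### 7.3 Information Measures

The capacity from an agent's choices to its future states is known as *empowerment* (Klyubin et al., 2005). Eysenbach et al. (2022) and Ji et al. (2026) study its geometry for occupancies. The sum in (2) is a discounted form of the coverability coefficient of Xie et al. (2023). Controlling selection bias by an entropy inequality follows Russo and Zou (2016). The corridors of Section 5 are controlled walks of the kind introduced by Azar et al. (1996).

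## 8 Conclusion

Replacing the policy count by capacity gives a bound on planner overfitting that is tight in the capacity, the horizon and the sample size. It also separates the three regularizers. A smaller discount reduces the horizon factor. Random actions reduce the capacity. A smaller representation limits the number of policies, but it can add overfitting by tying states together.

We have not optimized the constants or determined the dependence on $|A|$ in Theorem 2. Theorem 1 requires a finite cover by product classes, so it does not directly handle continuously parameterized stochastic policies with shared weights. Extending it to such classes, and to data collected along trajectories, remains open.
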